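# Monotone Vector Quasi-Variational Inequalities: Linear Perturbations and the Failure of Generic Well-Posedness

Claude

*Autonomous unpublished manuscript*

On a ball of $\ell_2$ we construct a Hölder continuous monotone Vector Variational Inequality with two criteria which is ill-posed after every sufficiently small linear perturbation. It follows that, in a reflexive space containing $\ell_2$, all continuous monotone problems on bounded closed convex sets are generically well-posed under linear perturbations if and only if the ordered space is one-dimensional. Generic well-posedness also fails for a monotone scalar Quasi-Variational Inequality whose constraint set depends on one real parameter.

*Keywords:* Vector quasi-variational inequality, approximate solution, well-posedness, monotone operator, linear perturbation, Baire category

## 1. Introduction

Vector Variational Inequalities go back to F. Giannessi [6]. M. B. Lignola and J. Morgan [10] defined approximate solutions and Tikhonov well-posedness for their quasi-variational versions. They proved that, with continuous data and a compact convex set in $\mathbb R^k$, the weak problems are well-posed as soon as they are solvable [10, Proposition 3.5]. They also showed by an example that compactness cannot simply be omitted.

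For scalar problems, the classical substitute for compactness is a small linear perturbation. This is the principle of C. Stegall [16] for minimum problems. For monotone Variational Inequalities on bounded closed convex subsets of reflexive spaces, a theorem of P. S. Kenderov [9] gives well-posedness for a residual set of linear perturbations. The vector results known to us are of a different kind. The perturbed minimization principles in [4] and the genericity theorems of M. Rocca [15] concern a single efficient point, whereas the notion of [10] involves all approximate solutions at once. In the parametric principles of [3] and [5], the perturbation is a continuous, in general non-affine, function of the parameter.

The purpose of this paper is to decide whether Kenderov's theorem has a vector counterpart. We show that it has none, already for two criteria in Hilbert space. There is a Hölder continuous monotone operator on a ball of $\ell_2$ for which all four problems of [10] are ill-posed after *every* small linear perturbation, even though the two criteria may be perturbed independently. With a continuous operator, the result holds for every closed convex pointed ordering cone with nonempty interior in dimension at least two, and in every Banach space containing $\ell_2$, such as $L^r[0,1]$. The same construction gives a scalar Quasi-Variational Inequality with this property.

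Placing singularities in new orthogonal directions at a dense set of sites is an idea from differentiability theory; see [12] and [11, Chapter 14]. Our triangular term is a nonlinear relative of the operator of J.-P. Gossez [7], and the extension argument follows G. J. Minty [13]. The main difficulty is to make the singularities survive all perturbations. This is achieved by a skew coupling, which has no counterpart for gradients of convex functions.

Section 2 fixes the terminology and collects the tools. Section 3 contains the construction, and Section 4 its consequences for well-posedness.

## 2. Background and Preliminaries

Throughout, $E$ and $Z\neq\{0\}$ are real Banach spaces, $C\subset Z$ is a closed convex pointed cone with nonempty interior, and $C^*$ is its dual cone. The set $K\subset E$ is nonempty, closed and convex, and $S$ is a set-valued mapping from $K$ to $K$. An operator $\mathcal A:K\to L(E,Z)$ is called *monotone* if
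$$\langle \mathcal Au-\mathcal Av,u-v\rangle\in C\qquad\forall\,u,v\in K.$$
This is the usual notion; the monotonicity conditions in [10] are strict.

**Definition 2.1 ([10]).** Let $\varepsilon\in C$. The sets $WQ_\varepsilon$, $Q_\varepsilon$, $WL_\varepsilon$, $L_\varepsilon$ consist of the points $u\in K$ such that $d(u,S(u))\le\|\varepsilon\|$ and, for all $v\in S(u)$, respectively:

- $(WVQ)$: $\ \langle \mathcal Au,v-u\rangle+\varepsilon\notin-\operatorname{int}C$;
- $(VQ)$: $\ \langle \mathcal Au,v-u\rangle+\varepsilon\notin-C\setminus\{0\}$;
- $(WVL)$: $\ \langle \mathcal Av,v-u\rangle+\varepsilon\notin-\operatorname{int}C$;
- $(VL)$: $\ \langle \mathcal Av,v-u\rangle+\varepsilon\notin-C\setminus\{0\}$.

For $\varepsilon=0$ and closed-valued $S$, these are the solution sets of the four problems. A sequence $(u_n)_n$ is *approximating* for one of them if $u_n$ lies in the corresponding set for some $\varepsilon_n\in C$ with $\varepsilon_n\to0$. The problem is *well-posed* if it is solvable and each approximating sequence has a subsequence converging in norm to a solution.

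A *linear perturbation* replaces $\mathcal Au$ by $\mathcal Au-T$, with $T\in L(E,Z)$.

**Lemma 2.2.** *Let $\mathcal A$ be monotone, $c\in C$ and $\lambda\in C^*$ with $\lambda(c)=1$. Suppose that $u_n\in S(u_n)$, $\gamma_n\ge0$, $\gamma_n\to0$, and*
$$\lambda\langle\mathcal Au_n,v-u_n\rangle\ge-\gamma_n\qquad\forall\,v\in S(u_n).$$
*Then $(u_n)_n$ is approximating for all four problems.*

*Proof.* Put $\varepsilon_n=(\gamma_n+1/n)c$. The functional $\lambda$ is positive at $\langle\mathcal Au_n,v-u_n\rangle+\varepsilon_n$ and, by monotonicity, at $\langle\mathcal Av,v-u_n\rangle+\varepsilon_n$. So neither vector belongs to $-C$. ∎

We use three published results.

- *Existence* ([2], [8]). A scalar Variational Inequality is solvable if the operator is continuous and the set is nonempty, convex and compact in $\mathbb R^k$. It is also solvable if the operator is continuous and monotone and the set is nonempty, bounded, closed and convex in a reflexive space.
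- *Generic continuity* ([9]; see also [14]). An everywhere defined maximal monotone operator on a reflexive space is single-valued and norm-to-norm upper semicontinuous at each point of a dense $G_\delta$ set.
- *Selection* ([1]). A bounded linear surjection between Banach spaces has a continuous right inverse.

**Lemma 2.3.** *Let $H$ be a Hilbert space, $\kappa>0$, and let $\Gamma\subset H\times H$ be a nonempty set such that*
$$\langle g-g',p-p'\rangle\ge\kappa\|g-g'\|^4\qquad\forall\,(p,g),(p',g')\in\Gamma.\tag{1}$$
*Then $\Gamma$ is contained in the graph of a mapping $A:H\to H$ satisfying (1). In particular, $A$ is monotone and Hölder continuous with exponent $1/3$.*

*Proof.* By Zorn's lemma it suffices, given $p\in H$, to find $g$ such that $\Gamma\cup\{(p,g)\}$ satisfies (1). Each pair in $\Gamma$ confines $g$ to a bounded closed convex set. By weak compactness we need only consider finitely many pairs $(p_i,g_i)$.

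Let $(\theta_i)$ be convex weights, and put $\bar g=\sum\theta_ig_i$ and $d_i=g_i-\bar g$. We have
$$\|d_i-d_j\|^4\ge\|d_i\|^4+\|d_j\|^4-4\langle d_i,d_j\rangle(\|d_i\|^2+\|d_j\|^2)$$
and $\sum\theta_id_i=0$. Therefore
$$\sum_i\theta_i\langle\bar g-g_i,p-p_i\rangle=\frac12\sum_{i,j}\theta_i\theta_j\langle g_i-g_j,p_i-p_j\rangle\ge\kappa\sum_i\theta_i\|\bar g-g_i\|^4 .$$
The function $\sum\theta_i[\langle g-g_i,p-p_i\rangle-\kappa\|g-g_i\|^4]$ is affine in $\theta$ and concave in $g$. The minimax theorem now gives the required $g$ in the convex hull of the $g_i$. ∎

## 3. A Segment of Monotone Operators

In this section $H=\mathbb R\times\ell_2\times\ell_2$, with elements $p=(p^0,p^1,p^2)$, and $e_0=(1,0,0)$. We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$. Fix a sequence $(t_k,\xi_k)_{k\ge1}$ dense in $[0,1]\times[-1,2]$. For $(t,\xi)$ in this rectangle put
$$s_k=t-t_k,\qquad \sigma_k=\xi-\xi_k .$$

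Consider finitely supported sequences of numbers $w_k\ge0$, with $\sum w_k\le\frac12$, and of vectors $z_k=(x_k,y_k,q_k)\in\mathbb R^3$. We associate with them
$$r_k=1-\sum_{i\le k}w_i,\qquad \bar z_k=\frac{z_k}{r_k},\qquad m_k=\Big(1+\frac1{r_k}\Big)|z_k|^2,\qquad \mu_k=\sum_{i\ge k}m_i,$$
$$F_k=\mu_k^{2/3},\qquad G_k=\Big(1+\frac1{r_k}\Big)F_k,\qquad P_k=\frac12\sum_{i\ge k}F_i|\bar z_i|^2 .$$
Thus $2|z_k|^2\le m_k\le3|z_k|^2$ and $2F_k\le G_k\le3F_k$. Comparison with the integrals of $\tau^{2/3}$ and $\tau^{-2/3}$ gives
$$\sum_{i\ge k}F_im_i\ge\frac35\mu_k^{5/3},\qquad P_k\ge\frac1{10}\mu_k^{5/3},\qquad\sum_{m_k>0}\frac{m_k}{F_k}\le3\mu_1^{1/3}.\tag{2}$$

**Definition 3.1.** A triple $(\xi,w,z)$ as above is a *state* if $\mu_1\le1$ and, for every $k$,
$$G_kq_k=\sigma_ky_k,\qquad G_kx_k\le P_k+\tfrac12\sigma_k^2,\tag{3}$$
with equality in the second relation whenever $w_k>0$. To a state we attach the vectors
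$$p=\Big(5\xi-\sum w_k\sigma_k,\ (x_k+w_k)_k,\ (y_k)_k\Big),\qquad g=\Big(\xi,\ (G_kx_k)_k,\ (G_ky_k+\sigma_kq_k)_k\Big).$$
The set of all these pairs $(p,g)$ is denoted by $\Gamma$.

The variables $w_k$ produce the loss of compactness. If $k$ lies beyond the support of $z$ and $\xi=\xi_k$, then $w_k$ can be increased, as long as $\sum w_i\le\frac12$, without changing $g$. The other variables are there to prevent a small perturbation from exhausting this bound.

**Lemma 3.2.** *The set $\Gamma$ satisfies (1) for some $\kappa>0$.*

*Proof.* Take two states. We mark the second with a prime, write $\Delta$ for differences, and omit the summation index. Put
$$\mathcal Q=\sum(F+F')\big(|\Delta z|^2+|\Delta\bar z|^2\big).$$
By (3) and its equality case, we have $\Delta(Gq-\sigma y)=0$ and $\Delta(Gx)\Delta w\ge\Delta(P+\frac12\sigma^2)\Delta w$. Hence $\langle\Delta g,\Delta p\rangle\ge I_1+I_2+I_3$, where
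$$I_1=\Delta\xi\,\Delta p^0+\tfrac12\sum\Delta(\sigma^2)\Delta w,\qquad I_2=\sum\big[\Delta(Gz)\cdot\Delta z+\Delta P\,\Delta w\big],$$
$$I_3=\sum\big[\Delta(\sigma q)\Delta y-\Delta(\sigma y)\Delta q\big].$$

Since $\Delta\sigma_k=\Delta\xi$, expansion gives
$$I_1=\Big(5-\tfrac12\sum(w+w')\Big)(\Delta\xi)^2\ge\tfrac92(\Delta\xi)^2 .$$

For $I_2$, note that $Gz=F(z+\bar z)$ and $\sum\Delta P\,\Delta w=-\frac12\sum\Delta(F|\bar z|^2)\Delta r$. Use the identity
$$(z+\bar z)\cdot\Delta z-\tfrac12|\bar z|^2\Delta r=\tfrac12\Delta m+\tfrac12|\Delta z|^2+\tfrac12r'|\Delta\bar z|^2$$
and the same identity with the two states exchanged. They yield
$$I_2\ge\tfrac12\sum\Delta F\,\Delta m+\tfrac14\mathcal Q .$$

We claim that $\sum\Delta F\,\Delta m\ge0$. Let $\varphi(\tau)=(\tau+\epsilon)^{2/3}$ with $\epsilon>0$, and let $\nu_k=\mu_k'+\theta\Delta\mu_k$ for $\theta\in[0,1]$. The derivative of $\sum\varphi(\nu_k)\Delta m_k$ with respect to $\theta$ is
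$$\sum_k\varphi'(\nu_k)\Delta\mu_k(\Delta\mu_k-\Delta\mu_{k+1})\ge\frac12\sum_k\varphi'(\nu_k)\big[(\Delta\mu_k)^2-(\Delta\mu_{k+1})^2\big].$$
The sequence $\varphi'(\nu_k)$ is positive and nondecreasing, so summation by parts shows that the right side is nonnegative. Integrating in $\theta$ and letting $\epsilon\to0$ proves the claim.

Finally, $I_3=\Delta\xi\sum(yq'-qy')$ and $|yq'-qy'|\le|z||\Delta z|$. The Cauchy–Schwarz inequality and (2) give
$$|I_3|\le|\Delta\xi|\big(\tfrac32\mathcal Q\big)^{1/2}\le3(\Delta\xi)^2+\tfrac18\mathcal Q .$$
Altogether,
$$\langle\Delta g,\Delta p\rangle\ge(\Delta\xi)^2+\tfrac18\mathcal Q .\tag{4}$$

It remains to estimate $\Delta g$. Let $\mathcal E^2=\sum(|\Delta z|^2+|\Delta\bar z|^2)$ and $\tau>0$. The indices with $\mu_k+\mu_k'\le\tau$ contribute $\lesssim\tau$ to $\mathcal E^2$, and the others contribute at most $\mathcal Q\tau^{-2/3}$. Optimizing in $\tau$ gives $\mathcal E^2\lesssim\mathcal Q^{3/5}$.

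From $m=z\cdot(z+\bar z)$ we obtain $|\Delta\mu_k|\lesssim(\sqrt{\mu_k}+\sqrt{\mu_k'})\,\mathcal E$. Thus $|\Delta\sqrt{\mu_k}|\lesssim\mathcal E$ and, as $\mu_k,\mu'_k\le1$, also $|\Delta F_k|\lesssim\mathcal E$. It follows that $\|\Delta g\|\lesssim|\Delta\xi|+\mathcal E$. Since $\Delta\xi$ and $\mathcal Q$ are bounded,
$$\|\Delta g\|^4\lesssim(\Delta\xi)^4+\mathcal Q^{6/5}\lesssim(\Delta\xi)^2+\mathcal Q .$$
Together with (4), this proves (1). ∎

Let $A:H\to H$ be an extension of $\Gamma$ given by Lemma 2.3. For $t\in[0,1]$ define
$$A_tp=Ap+\big(-t,\ (s_kp^2_k)_k,\ (-s_kp^1_k)_k\big).\tag{5}$$
The added term is the sum of a constant and a bounded skew operator. Hence each $A_t$ is monotone and is Hölder continuous with exponent $1/3$ on bounded sets. Moreover,
$$A_t=(1-t)A_0+tA_1 .$$

We solve equations for $A_t$ by means of finite systems. Fix $n$ and $a,b\in\mathbb R^n$ with $|a|^2+|b|^2\le\frac1{16}$. Let $X_n$ be the compact convex set of the pairs $(w,z)$ supported in $\{1,\dots,n\}$ such that
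$$w\ge0,\qquad\sum w_k\le\tfrac12,\qquad\sum|z_k|^2\le1 .$$
Denote by $\Pi(t,\xi,a,b)$ the Variational Inequality on $X_n$ for the continuous mapping whose components in the directions $w_k,x_k,y_k,q_k$ are, respectively,
$$P_k+\tfrac12\sigma_k^2+s_ky_k-a_k,\qquad G_kx_k+s_ky_k-a_k,$$
$$G_ky_k+\sigma_kq_k-s_k(x_k+w_k)-b_k,\qquad G_kq_k-\sigma_ky_k .$$

**Lemma 3.3.** *The problem $\Pi(t,\xi,a,b)$ is solvable. Every solution satisfies $\mu_1\le1$ and, for $k\le n$,*
$$G_kx_k+s_ky_k=a_k,\qquad G_ky_k+\sigma_kq_k-s_k(x_k+w_k)=b_k,\qquad G_kq_k=\sigma_ky_k,\tag{6}$$
$$w_k>0\ \Longrightarrow\ G_kx_k\ge P_k+\tfrac12\sigma_k^2 .\tag{7}$$
*If also $\sum w_k<\frac12$, then $(\xi,w,z)$ is a state.*

*Proof.* A solution exists by compactness of $X_n$. Test it against $0\in X_n$. The skew terms cancel, and (2) gives
$$\tfrac35\mu_1^{5/3}\le\sum G_k|z_k|^2\le\sum\big[a_k(x_k+w_k)+b_ky_k\big]\le\tfrac38 .$$
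Thus $\mu_1\le1$ and $\sum|z_k|^2\le\frac12$. The constraint on $z$ is therefore inactive, which proves (6).

The $w_k$ component now equals $P_k+\frac12\sigma_k^2-G_kx_k$. It is nonpositive if $w_k$ can be decreased, and nonnegative if $w_k$ can be increased. This gives the remaining assertions, since (3) is trivial for $k>n$. ∎

The central estimate is uniform in $n$.

**Lemma 3.4.** *For every $\gamma>0$ there is $\delta\in\,]0,\frac14]$ with the following property. Let $h=(h^0,a,b):[0,1]\to H$ be affine, with $\max\|h(t)\|\le\delta$ and with $a,b$ supported in $\{1,\dots,n\}$. Put $\xi(t)=t+h^0(t)$. Then there is a measurable function $\Lambda\ge0$ with $\int_0^1\Lambda\le\gamma$ such that*
$$\sum w_k\le\Lambda(t)$$
*for every $t$ and every solution of $\Pi(t,\xi(t),a(t),b(t))$.*

*Proof.* The quantities $s_k,\sigma_k,a_k,b_k$ are affine in $t$, and the slope of $\sigma_k$ lies in $[\frac12,\frac32]$. We put $\Lambda=1$ at the finitely many points where $s_k\sigma_k=0$ for some $k\le n$, and disregard these points below. All indices are at most $n$.

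*Step 1: estimates at one index.* Fix $t$ and a solution. For every $l$ we have
$$|\sigma_la_l|\lesssim F_l|z_l|,\qquad \min(|b_l|,\sigma_l^2)\lesssim(F_l+|s_l|+|\sigma_l|)\,|z_l| .\tag{8}$$
The first inequality follows from $G_l(\sigma_lx_l+s_lq_l)=\sigma_la_l$, a consequence of (6). The second follows from the middle equation of (6) if $w_l=0$, and from (7) if $w_l>0$.

Now let $w_k>0$, and omit the index $k$. By (2) and (7), $G>0$ and
$$x\ge\frac\mu{30}+\frac{\sigma^2}{2G}.\tag{9}$$
Put $R=G+\sigma^2/G$. Eliminating $y$ and $q$ from (6), we find
$$s^2w+(G^2+\sigma^2+s^2)\,x=Ra-sb.\tag{10}$$
Both terms on the left are positive.

We say that $k$ is of the *first type* if $R|a|\ge|sb|$. Then (10) gives $Gx\le2|a|$ and $w\le2R|a|/s^2$. By (9), we have $\mu^{5/3}\lesssim|a|$ and $R\le G+2x\lesssim\mu^{1/2}$. Hence
$$\mu\lesssim|a|^{3/5},\qquad w\lesssim|a|^{13/10}s^{-2}.\tag{11}$$

Otherwise $k$ is of the *second type*, and the left side of (10) is at most $2|sb|$. Using (9) and $G^2+s^2\ge2G|s|$, we obtain
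$$\mu(F^2+s^2)\lesssim|sb|,\qquad\sigma^2\le2|b|,\qquad w\le2|b|/|s| .\tag{12}$$

We divide the indices with $w_k>0$ into classes. Let $\eta$ run through the powers of $2$ smaller than $2\delta$, and put $\rho=\eta^{1/100}$.

- The class $(\eta)$ consists of the indices of the first type with $\eta/2<|a_k(t)|\le\eta$.
- The class $(\eta,d)$ consists of the indices of the second type with $\eta/2<|b_k(t)|\le\eta$ for which $d$ is the least number of the form $2^j\sqrt\eta$, with $j\ge0$ an integer, such that $|s_k|\le d$.

Every index with $w_k>0$ belongs to a class. For each class we bound the sum of its $w_k$ by a function of $t$ that does not depend on the solution.

*Step 2: a counting device.* Suppose that we are given an interval $I$, an integer $N\ge1$, a set $\mathcal G$ of indices, and sets $U_l\subset I$ of measure at most $\theta$ for $l\in\mathcal G$. Let $\mathcal G'$ consist of the $N$ largest elements of $\mathcal G$, or of all its elements if there are fewer.

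Let $U$ be the set of points belonging to $U_l$ for more than $N/2$ indices $l\in\mathcal G'$. By Markov's inequality, $|U|\le2\theta$. If $t\in I\setminus U$ and $k\in\mathcal G\setminus\mathcal G'$, then there are at least $N/2$ indices $l\in\mathcal G$ with $l>k$ and $t\notin U_l$. For these indices,
$$F_l\le F_k\qquad\text{and}\qquad\sum_l|z_l|^2\le\mu_k .$$

We shall also use an elementary fact: an affine function whose modulus exceeds $\eta/2$ somewhere on $I$ has modulus less than $\rho\eta$ only on a subset of $I$ of measure $\lesssim\rho|I|$.

*Step 3: the class $(\eta)$.* Apply Step 2 with $I=[0,1]$ and
$$\mathcal G=\{l:\max_I|a_l|>\eta/2\},\qquad U_l=\{t\in I:|a_l|<\rho\eta\ \text{ or }\ |\sigma_l|<\rho\}.$$
Then $\theta\lesssim\rho$, and at every $t$ the class is contained in $\mathcal G$.

Suppose that $t\notin U$ and that an index $k\notin\mathcal G'$ belongs to the class. By (8) and (11),
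$$N\rho^4\eta^2\lesssim F_k^2\mu_k=\mu_k^{7/3}\lesssim\eta^{7/5}.$$
We choose $N=\lceil C_1\rho^{-4}\eta^{-3/5}\rceil$, with an absolute constant $C_1$ so large that this is impossible.

By (11) and $\sum w_k\le\frac12$, the sum over the class is then
$$\lesssim\mathbf 1_U(t)+\sum_{k\in\mathcal G'}\min\big(1,\eta^{13/10}s_k^{-2}\big).$$
The integral of this function is $\lesssim\rho+N\eta^{13/20}\lesssim\rho+\rho^{-4}\eta^{1/20}=2\rho$.

*Step 4: the class $(\eta,d)$.* Put $D=\eta^{3/7}\ge\sqrt\eta$. For an index $k$ in this class, (12) gives $\mu_k^{7/3}\lesssim d\eta$. Since $d\ge\sqrt\eta$,
$$\mu_kD^2\lesssim(d\eta)^{3/7}\eta^{6/7}\le d\eta .$$
Also $d\le2|s_k|+D$. Using (12) once more, we get
$$\mu_k(F_k+d+D)^2\lesssim d\eta .\tag{13}$$

Divide $[0,1]$ into intervals $I$ of equal length between $D/2$ and $D$. For each $I$, let $\mathcal G$ be the set of indices $l$ such that, at some point of $I$,
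$$|b_l|>\eta/2,\qquad|s_l|\le d,\qquad\sigma_l^2\le2\eta .$$
At every $t\in I$ the class is contained in $\mathcal G$. For $l\in\mathcal G$ we have $|s_l|+|\sigma_l|\lesssim d+D$ throughout $I$. Apply Step 2 with
$$U_l=\{t\in I:|b_l|<\rho\eta\ \text{ or }\ \sigma_l^2<\eta\},$$
so that $\theta\lesssim\rho D+\sqrt\eta$.

If $t\in I\setminus U$ and an index $k\notin\mathcal G'$ belongs to the class, then (8) and (13) give
$$N\rho^2\eta^2\lesssim\mu_k(F_k+d+D)^2\lesssim d\eta .$$
This is impossible for $N=\lceil C_2\rho^{-2}d/\eta\rceil$, with a large absolute constant $C_2$.

By (12), an index $k\in\mathcal G'$ contributes at most $\min(1,2\eta/|s_k|)$. It contributes only where $\sigma_k^2\le2\eta$ and $|s_k|\le d$, with $|s_k|>d/2$ unless $d=\sqrt\eta$. The integral of this bound is $\lesssim\eta^{3/2}/d$ if $d>\sqrt\eta$, and $\lesssim\eta\log(1/\eta)$ if $d=\sqrt\eta$. In either case it is $\lesssim\eta^{3/2}d^{-1}\log(1/\eta)$.

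On $I$, the sum over the class is therefore bounded by a function with integral
$$\lesssim\rho D+\rho^{-2}\sqrt\eta\,\log(1/\eta).$$
There are $\lesssim1/D$ intervals and $\lesssim\log(1/\eta)$ values of $d$. Their total contribution is
$$\lesssim\big(\rho+\rho^{-2}\eta^{1/14}\big)\log^2(1/\eta)\lesssim\rho\log^2(1/\eta).$$

*Step 5: conclusion.* Let $\Lambda$ be the sum of the bounds obtained in Steps 3 and 4. Then
$$\int_0^1\Lambda\lesssim\sum_{2^{-i}<2\delta}i^2\,2^{-i/100},$$
and the right side tends to $0$ with $\delta$. ∎

Let $B$ denote the closed ball of radius $12$ about the origin of $H$. It contains the vector $p$ of every state.

**Proposition 3.5.** *For every $\gamma\in\,]0,1[$ there is $\delta>0$ with the following property. If $h:[0,1]\to H$ is affine and $\max\|h(t)\|\le\delta$, then there is a set of measure at least $1-\gamma$ of values $t\in[0,1]$ for which some sequence $(p_n)_n$ in $B$ satisfies*
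$$\|A_tp_n-h(t)\|\to0$$
*and has no norm convergent subsequence.*

*Proof.* Take $\delta$ from Lemma 3.4 for $\gamma/4$. Let $h_n=(h^0,a,b)$ be obtained from $h$ by deleting the coordinates of index greater than $n$, and let $\Lambda_n$ be the corresponding function. Each set $\{\Lambda_n<\frac14\}$ has measure at least $1-\gamma$. The same is then true of the set of points lying in infinitely many of them. Fix such a point $t$, and an $n$ with $\Lambda_n(t)<\frac14$.

All solutions of $\Pi(t,\xi(t),a(t),b(t))$ satisfy $\sum w_i<\frac14$. By compactness of $X_n$ and continuity, the same holds for $\Pi(t,\xi,a(t),b(t))$ when $\xi$ is close to $\xi(t)$. Choose $k>n$ such that $\xi_k$ is this close to $\xi(t)$ and
$$|t-t_k|+|\xi(t)-\xi_k|\le1/n .$$
By Lemma 3.3, a solution with $\xi=\xi_k$ is a state.

Now replace $w_k=0$ by $w_k=\frac14$. Since $z_i=0$ for $i>n$, none of $\bar z,m,F,G,P$ changes. Since $\sigma_k=0$, the second relation in (3) is an equality at $k$. So we again have a state, and we call its attached vector $p_n$.

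By (5) and (6), the vector $A_tp_n-h_n(t)$ has at most two nonzero coordinates, namely $\xi_k-\xi(t)$ and $-(t-t_k)/4$. Hence $A_tp_n\to h(t)$ along the infinitely many admissible $n$. Each $p_n$ has a coordinate of index greater than $n$ equal to $\frac14$, so no subsequence converges in norm. ∎

## 4. Well-posed and Ill-posed Vector Quasi-Variational Inequalities

We begin with the scalar case, which is a standard consequence of Kenderov's theorem. The proof is included because it must cover the approximate solutions of Definition 2.1.

**Proposition 4.1.** *Let $E$ be reflexive, $Z=\mathbb R$, $C=[0,+\infty[$, $K$ bounded and $S(u)=K$ for all $u$. Let $\mathcal A$ be continuous and monotone. Then, for all $T$ in a dense $G_\delta$ subset of $E^*$, the four problems for $\mathcal A-T$ are well-posed.*

*Proof.* Let $M(T)$ be the solution set of $(WVQ)$ for $\mathcal A-T$. The mapping $M$ is monotone and has nonempty values. Apply the generic continuity theorem to a maximal monotone extension of $M$. For $T$ in a dense $G_\delta$ set, we get $M(T)=\{u_0\}$ and
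$$\omega(\tau):=\sup\{\|v-u_0\|:v\in M(T'),\ \|T'-T\|\le\tau\}\to0\qquad(\tau\to0).$$
The point $u_0$ solves all four problems, and all four sets of $\varepsilon$-solutions are contained in $WL_\varepsilon$.

Given $u\in WL_\varepsilon$, choose a unit functional $e^*$ with $\langle e^*,u-u_0\rangle=\|u-u_0\|$, and a point $v\in M(T+\tau e^*)$. Then
$$\tau\langle e^*,u-v\rangle\le\langle\mathcal Av-T,u-v\rangle\le\varepsilon .$$
Therefore $\|u-u_0\|\le\varepsilon/\tau+\omega(\tau)$, and every approximating sequence converges to $u_0$. ∎

The main result shows that a second dimension in $Z$ is enough to destroy this conclusion.

**Theorem 4.2.** *Let $E$ contain a subspace isomorphic to $\ell_2$, and let $\dim Z\ge2$. There exist a convex weakly compact set $K\subset E$, a continuous monotone operator $\mathcal A:K\to L(E,Z)$ and $\delta_0>0$ with the following properties. For $S(u)=K$ and every $T\in L(E,Z)$ with $\|T\|\le\delta_0$:*

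i) *the problems $(WVQ)$ and $(WVL)$ for $\mathcal A-T$ are solvable;*

ii) *there is a sequence with no norm convergent subsequence which is approximating for all four problems for $\mathcal A-T$.*

*In particular, none of these problems is well-posed. If $E$ is a separable Hilbert space, then $K$ can be taken to be a closed ball and $\mathcal A$ Hölder continuous with exponent $1/3$.*

*Proof.* Fix $c\in\operatorname{int}C$ and $\zeta\in Z\setminus\mathbb Rc$. The set $\{\lambda\in C^*:\lambda(c)=1\}$ is nonempty and weak* compact, and it generates $C^*$. On this set, $\lambda(\zeta)$ attains its minimum $\alpha$ at some $\lambda_0$ and its maximum $\beta$ at some $\lambda_1$.

Both $\beta c-\zeta$ and $\zeta-\alpha c$ belong to $C$. Since $C$ is pointed and $\zeta\notin\mathbb Rc$, we have $\alpha<\beta$. Put
$$c_0=\frac{\beta c-\zeta}{\beta-\alpha},\qquad c_1=\frac{\zeta-\alpha c}{\beta-\alpha},\qquad\lambda_t=(1-t)\lambda_0+t\lambda_1 .$$
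Then $c_0,c_1\in C$, $\lambda_t(c_0)=1-t$ and $\lambda_t(c_1)=t$.

Identify $H$ with a subspace of $E$ by an isomorphism, and let $K=B$. Let $\Psi:H\to E^*$ be a continuous right inverse of the restriction map $E^*\to H^*=H$. Define
$$\langle\mathcal Au,v\rangle=\langle\Psi(A_0u),v\rangle\,c_0+\langle\Psi(A_1u),v\rangle\,c_1\qquad(u\in K,\ v\in E).$$
This operator is continuous and monotone. If $E$ is a separable Hilbert space, we take $E=H$ and $\Psi$ the identity, which gives the last assertion.

For $T\in L(E,Z)$, let $h(t)\in H$ represent the restriction of $\lambda_t\circ T$ to $H$. The mapping $h$ is affine, and
$$\lambda_t\langle\mathcal Au-T,v-u\rangle=\langle A_tu-h(t),v-u\rangle\qquad\forall\,u,v\in K.\tag{14}$$
The scalar Variational Inequality for $A_t-h(t)$ on $B$ has a solution. Since $\lambda_t$ is positive on $\operatorname{int}C$, (14) and monotonicity show that this point solves $(WVQ)$ and $(WVL)$. This proves i).

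Let $\delta$ be given by Proposition 3.5 for $\gamma=\frac12$. Choose $\delta_0$ so that $\|T\|\le\delta_0$ implies $\max\|h(t)\|\le\delta$, and take $t$ and $(p_n)_n$ from that proposition. For $u=p_n$, the right side of (14) is at least $-24\|A_tp_n-h(t)\|$, which tends to $0$. Lemma 2.2 now gives ii). ∎

**Corollary 4.3.** *Let $E$ be a reflexive space containing a subspace isomorphic to $\ell_2$. Fix one of the four problems, with $S(u)=K$. The following statements are equivalent:*

i) *$\dim Z=1$;*

ii) *for every nonempty bounded closed convex $K$ and every continuous monotone $\mathcal A$, the problem for $\mathcal A-T$ is well-posed for a residual set of $T\in L(E,Z)$;*

iii) *for all such $K$ and $\mathcal A$, it is well-posed for a dense set of $T$.*

*Proof.* Proposition 4.1 gives i) ⇒ ii), Baire's theorem gives ii) ⇒ iii), and Theorem 4.2 gives iii) ⇒ i). ∎

The assumption that $S$ is constant in Proposition 4.1 cannot be removed either.

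**Corollary 4.4.** *Let $E=\ell_2$, $Z=\mathbb R$ and $C=[0,+\infty[$. There exist a bounded closed convex set $K$, a Hölder continuous monotone operator $\mathcal A$, and a mapping $S$ with nonempty closed convex values such that:*

i) *$S(u)$ depends on one coordinate of $u$ only, and is Lipschitz continuous for the Hausdorff distance;*

ii) *for all sufficiently small $T\in E^*$, the four problems for $\mathcal A-T$ are solvable and are not well-posed.*

*Proof.* Identify $E$ with $\mathbb R\times H\times H$, and let $Jp=(0,p^2,-p^1)$. Then $J$ is skew and $A_tp=A_0p+t(Jp-e_0)$. Put
$$K=[0,1]\times B\times B,\qquad S(t,p,\tilde p)=\{(t,v,tv):v\in B\},$$
$$\mathcal A(t,p,\tilde p)=\big(0,\ A_0p+\tfrac12J\tilde p,\ \tfrac12Jp-e_0\big).$$
Assertion i) is clear. The operator $\mathcal A$ is monotone because $(p,\tilde p)\mapsto(J\tilde p,Jp)$ is skew.

For $T=(T_0,T_1,T_2)$, put $h(t)=T_1+tT_2$. If $p\in B$ and $u=(t,p,tp)$, then $u\in S(u)$. For $u'=(t,v,tv)\in S(u)$ we have
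$$\langle\mathcal Au-T,u'-u\rangle=\langle A_tp-h(t),v-p\rangle .$$
A solution of the Variational Inequality for $A_t-h(t)$ on $B$ therefore gives a solution of all four problems. For small $T$, Proposition 3.5 and Lemma 2.2 give an approximating sequence $(t,p_n,tp_n)_n$ with no convergent subsequence. ∎

**Remark 4.5.** For each fixed weight $t$, Proposition 4.1 shows that the scalar problem for $A_t$ on $B$ is generically well-posed. Nevertheless, by Proposition 3.5, every sufficiently small affine perturbation leaves the scalar problems ill-posed for a set of weights of measure as close to $1$ as desired. The failure in Theorem 4.2 is thus not confined to extreme or isolated weights.

**Remark 4.6.** We do not claim that the operator in Theorem 4.2 can be chosen Lipschitz continuous or strictly monotone. Infinite dimensional reflexive spaces containing no copy of $\ell_2$ are not covered by Corollary 4.3.

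## References

[1] R. G. Bartle, L. M. Graves: Mappings between function spaces, Trans. Amer. Math. Soc. 72 (1952) 400–413.

[2] F. E. Browder: Nonlinear monotone operators and convex sets in Banach spaces, Bull. Amer. Math. Soc. 71 (1965) 780–785.

[3] R. Deville, A. Procházka: A parametric variational principle and residuality, J. Funct. Anal. 256 (2009) 3568–3587.

[4] C. Finet, L. Quarta, C. Troestler: Vector-valued variational principles, Nonlinear Anal. 52 (2003) 197–218.

[5] P. G. Georgiev: Parametric Borwein–Preiss variational principle and applications, Proc. Amer. Math. Soc. 133 (2005) 3211–3225.

[6] F. Giannessi: Theorems of alternative, quadratic programs and complementarity problems, in: Variational Inequalities and Complementarity Problems, R. W. Cottle et al. (eds.), Wiley, New York (1980) 151–186.

[7] J.-P. Gossez: On the range of a coercive maximal monotone operator in a nonreflexive Banach space, Proc. Amer. Math. Soc. 35 (1972) 88–92.

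[8] P. Hartman, G. Stampacchia: On some non-linear elliptic differential-functional equations, Acta Math. 115 (1966) 271–310.

[9] P. S. Kenderov: Monotone operators in Asplund spaces, C. R. Acad. Bulgare Sci. 30 (1977) 963–964.

[10] M. B. Lignola, J. Morgan: Vector quasi-variational inequalities: approximate solutions and well-posedness, J. Convex Anal. 13 (2006) 373–384.

[11] J. Lindenstrauss, D. Preiss, J. Tišer: Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces, Princeton University Press, Princeton (2012).

[12] J. Matoušek, E. Matoušková: A highly non-smooth norm on Hilbert space, Israel J. Math. 112 (1999) 1–27.

[13] G. J. Minty: On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions, Bull. Amer. Math. Soc. 76 (1970) 334–339.

[14] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Mathematics 1364, Springer, Berlin (1993).

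[15] M. Rocca: Genericity of well-posed vector optimization problems, arXiv:2106.00361 (2021).

[16] C. Stegall: Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978) 171–176.
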